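# Causal Multi-Task Demand Learning Without a Functional Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a retailer that observes a few prices in each of many selling contexts, with prices chosen by managers who know more about local demand than the analyst does. Existing multi-task guarantees for this setting take the shape of the demand curve as known. We ask whether the shape can itself be learned from the confounded data.

We show that it can, and we determine how many prices this takes. Suppose the demand curves belong to an unknown analytic family with $r$ bounded latent parameters, and sales carry additive i.i.d. shocks with an unknown law. Then $r+1$ prices per task identify the joint distribution of the entire demand curve and the observed data, while $r$ prices do not. Prices may depend on the latent parameters in any way that leaves them a conditional density. No instrument, overlap, repeated price, monotonicity, or completeness condition is used.

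If the curves may change between periods and the shock laws may depend on prices, the threshold is exactly $r+2$. For invertible multi-product demand, two price vectors identify all own- and cross-price responses. On a regular subclass, we give an estimator whose error with $N$ tasks is $\exp(-c\log N/\log\log N)$, and we show that only the constant $c$ can be improved.

## 1 Introduction

A retailer typically has many stores and products, but only a handful of prices for each. It is natural to treat each store or product as a task and to share information across tasks. The obstacle is that prices reflect what managers know about local demand, so comparisons across tasks are confounded.

Gupta and Kamble (2026) resolve this difficulty for linear demand. Their masked-outcome learner, DCMOML, identifies the conditional mean intercept and slope from two locally exogenous prices per task. Linearity is what turns those two prices into a demand curve, and transfer across tasks serves to reduce variance. They leave nonlinear demand and cross-price effects open.

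The functional form matters for the decision. Linear, exponential, and constant-elasticity curves through the same two points can recommend very different prices. Adding a few terms does not settle the matter, since no finite set of prices determines a curve of unknown shape. This leads to our question: can the other tasks reveal the shape, even though their prices are confounded too?

We answer this question when heterogeneity is finite-dimensional and the demand family, the pricing policy, and the shock distribution are all unknown. Our contributions are as follows.

1. **A sharp identification threshold.** With $r$ latent parameters, $r+1$ prices identify the distribution of demand curves and its dependence on everything observed (Theorem 1). With $r$ prices, the data do not even bound expected demand at a new price (Theorem 3).
2. **Changing demand and richer shocks.** With $r+2$ prices, every period may have its own demand family and a price-dependent shock law, and this number is again sharp. The same number also suffices for a class of serially correlated shocks (Theorems 2 and 3).
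3. **Cross-price effects.** Two price vectors per task identify an unknown invertible demand system, whatever the number of products (Theorem 4).
4. **Estimation.** On a regular subclass, we construct demand-curve labels that can be used to evaluate pricing rules, and we determine the minimax rate up to a constant in the exponent (Theorem 5).

In particular, a third price removes the linearity assumption from the two-parameter model. Tasks may then follow linear, logit, or any other analytic two-parameter demand, or an unknown finite mixture of such families.

## 2 Related Work

**Random coefficients and multi-task learning.** Short-panel results for correlated random coefficients assume linearity in known regressors (Arellano and Bonhomme, 2012; Graham and Powell, 2012; Botosaru and Powell, 2026; Gupta and Kamble, 2026). Tripuraneni et al. (2021) learn an unknown linear representation from designs that do not depend on the task parameters. Here the shared structure is unknown and nonlinear, and the design is confounded.

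**Nonparametric panels.** With unrestricted heterogeneity, a fixed number of periods yields bounds, or effects for special subpopulations (Hoderlein and White, 2012; Chernozhukov et al., 2013). Chernozhukov et al. (2026) estimate nonparametric demand effects by letting the number of periods grow.

The closest result is due to Evdokimov (2010), who identifies an unknown function of a regressor and a *scalar* latent effect from two periods with additive errors. His argument uses monotonicity in the latent effect. It also uses units whose regressor does not change, to which Kotlarski's (1967) lemma applies. For $r$-dimensional effects, Freyberger (2018) uses $2r+1$ periods and completeness conditions, building on Hu and Schennach (2008). We need $r+1$ periods and none of these conditions. The models are not nested: those papers do not assume analyticity, and Freyberger allows nonadditive errors.

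**Nonparametric demand systems.** Berry and Haile (2014) and Borusyak et al. (2025) combine invertibility of demand with instruments. Theorem 4 uses invertibility and a second observation of the same market. In exchange, the latent demand determinants must persist across the two observations.

**Sources of our techniques.** Lemma 1 adapts Sontag's (2002) dimension count for a known analytic model observed without noise. That almost-sure recovery needs only half as many measurements is familiar from probabilistic embedding theorems (Barański et al., 2020). Lemma 2 is the argument of Gassiat et al. (2022) for deconvolution with unknown noise. Their key hypothesis can fail with $r+1$ prices, and the main new step of this paper is to identify the noise when it does. Our estimator uses polynomial errors-in-variables corrections (Hausman et al., 1991), and our lower bound uses moment matching (Cai and Low, 2011).

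## 3 Model

**Tasks and Data.** We observe $N$ i.i.d. tasks. Task $i$ has $K$ price vectors $p_i=(p_{i1},\dots,p_{iK})$, each in $\mathcal P=[0,1]^J$ after rescaling. It has corresponding sales $D_i=(D_{i1},\dots,D_{iK})$, each in $\mathbb R^m$. A vector $X_i$ records covariates and any earlier history. The single-product case is $J=m=1$.

**Structural Demand Model.** A function is called analytic on a compact set if it is real-analytic on a neighborhood of that set.

**Definition 1 (Demand family).** For $r\ge1$, an *$r$-parameter family* is an analytic map $f:\mathcal P\times T\to\mathbb R^m$, where $T\subset\mathbb R^r$ is a finite union of disjoint compact boxes.

Each task has a latent type $\Theta_i\in T$ and a causal demand curve $F_i=f(\cdot,\Theta_i)$. Sales satisfy
$$
D_{ik}=Y_{ik}+\epsilon_{ik},\qquad Y_{ik}=F_i(p_{ik}).
\tag{1}
$$
Neither $f$ nor $T$ is known, and $r$ need only be an upper bound on the dimension. Since $T$ may have several components, pooling finitely many $r$-parameter families gives another one. The law of $(\Theta_i,X_i)$ is unrestricted.

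**Price Assignment and Confounding.** The pricing policy is unknown and may depend on $\Theta_i$.

**Assumption 1 (Price dispersion).** Conditional on $\Theta_i$, the vector $p_i$ has a Lebesgue density.

The density may have small support, and its support may move with the type. For example, a manager may know her demand curve exactly and post prices within one percent of the optimum. Small price changes may also be absent altogether. Some dispersion is necessary: if $p_{ik}=q_k(\Theta_i)$ for analytic scalar functions $q_k$, then adding $\prod_k(q-q_k(\theta))$ to $f(q,\theta)$ leaves the data unchanged.

**Assumption 2 (Shocks).** The shocks $\epsilon_{i1},\dots,\epsilon_{iK}$ are i.i.d., have mean zero, and are jointly independent of $(\Theta_i,X_i,p_i)$.

This is the pre-committed pricing case of Gupta and Kamble, with identically distributed shocks. The block of $K$ prices may follow an adaptive history, which is then part of $X_i$. Shocks to different products in the same period may be dependent.

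**Causal Target.** Within a class of processes, we say that demand is *fully identified* if the law of $(X_i,p_i,D_i)$ determines the law of $(F_i,X_i,p_i,\epsilon_i)$. Here $F_i$ is a random element of $C(\mathcal P;\mathbb R^m)$, so the type needs no normalization. Full identification determines
$$
\mathbb E[F_i(q)\mid X_i,p_i,D_i]\qquad\text{for every }q\in\mathcal P.
\tag{2}
$$
It therefore determines the expected revenue of every rule that maps a task's data to its next price.

## 4 Baseline Approaches and Challenges

**Masked-Outcome Learning.** Under (1), DCMOML targets the line through the conditional mean demands at its two query prices. This line is a secant of the conditional mean curve and is generally wrong at other prices. A flexible function of price does not help. The loss evaluates that function only at the observed prices, so it is unchanged when we add a multiple of $\prod_k(q-p_{ik})$.

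**Regression across Tasks.** One could predict demand at $q$ from tasks that posted $q$ and had similar sales at their other prices. Those tasks have different types on average. Analyticity of $f$ does not make their regression function analytic, or even continuous, because the pricing policy need not be.

**Deconvolution at Fixed Prices.** One could condition on $p_i$ and try to separate $Y_i$ from $\epsilon_i$. With $K=r+1$, several curves of the family can pass through the same $r$ points. The choice among them then looks like an independent shock at the remaining price. Appendix A gives an example in which deconvolution is ambiguous at every price vector.

## 5 Causal Identification

The pricing policy can arbitrarily change how often each curve appears at given prices. It cannot change which curves belong to the family. We build the argument on this fact.

**Recovering Curves from Noiseless Demand.** Fix a curve $g$ and a candidate $r$-parameter family. Requiring agreement with $g$ at a random price removes one dimension from the set of members that differ from $g$. After $r$ prices, finitely many curves remain. After one more, only $g$ itself can remain. Hence any family that explains the noiseless data must explain them with the true curves.

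**Removing the Shocks.** Suppose two processes generate the same data. Let $G$ be the ratio of the Laplace transforms of their noiseless demands in one period. Under Assumption 2, $G$ is the same at all prices. We show that $G=1$ in two steps.

*Step 1: Continuing to a repeated price.* Each pole of $G$ imposes a linear relation on the finitely many curves through $r$ observed points. The weights in this relation depend on the policy, but the determinant expressing their existence does not. We continue that determinant analytically toward a repeated price, which need never occur in the data. There it reduces to a nonzero Wronskian. It follows that $G$ is a rational function times an exponential.

*Step 2: Excluding a rational factor.* A nonconstant rational factor would spread mass continuously off the lower-dimensional set that carries noiseless demand. Neither process has such mass.

### 5.1 The estimator: Spare-Price Regression

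For an explicit estimator, take $J=m=1$ and $K\ge2$, and write $U_i=(p_{i,1:K-1},Y_{i,1:K-1})$. Fix a compact box $\mathcal U$ with nonempty interior and constants $\rho>1$ and $B\ge1$. Let $E_\rho$ be the product of the Bernstein ellipses with parameter $\rho$ around the sides of $[0,1]\times\mathcal U$. Call a process satisfying Assumptions 1 and 2 *regular* if the following hold.

- We have $U_i\in\mathcal U$ and $F_i(q)=h(q,U_i)$, for an unknown real function $h$ that extends holomorphically to $E_\rho$ with $|h|\le B$.
- The density of $p_{iK}$ given $U_i$ is at most $B$, and $\mathbb Ee^{|\epsilon_{ik}|/B}\le2$.
- The first price is held for a second period, giving $D_i^*=Y_{i1}+\epsilon_i^*$ with an independent copy of the shock.

Linear, exponential, and logit demand have this form with $K=3$ when the first two prices lie in disjoint ranges. Regularity is used only in Theorem 5.

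Define $b_l$ by $\sum_l b_ls^l/l!=1/\mathbb Ee^{s\epsilon}$, and put $A_j(x)=\sum_{l\le j}\binom jl b_lx^{j-l}$. Then $\mathbb EA_j(y+\epsilon)=y^j$. The $j$th cumulant of the shock equals the order-$j$ joint cumulant of $(D_1-D^*,D_1,\dots,D_1)$. Thus each $b_l$ is a polynomial in the moments of $(D_1,D^*)$.

**Definition 2 (Spare-Price Regression).** Fix a degree $n$ and a number $\rho_0\in(1,\rho)$.

1. Form $\widehat A_j$ from the sample moments of $(D_1,D^*)$, clipping each moment of order $l$ at the a priori bound $(4Bl)^l$. For a polynomial $Q(p,y)$, let $[Q]_i$ be the result of replacing $p$ by $p_i$ and each power $y_k^j$ by $\widehat A_j(D_{ik})$.
2. Let $\mathcal H_n$ be the real polynomials in $(q,u)$ of degree at most $n$ in each variable that are bounded by $2B$ on $E_{\rho_0}$. With $u=(p_{1:K-1},y_{1:K-1})$, compute
$$
\widehat h\in\arg\min_{g\in\mathcal H_n}\ \frac1N\sum_{i=1}^N\big[(y_K-g(p_K,u))^2\big]_i .
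\tag{3}
$$
3. Give task $i$ the label $\widehat F_i(q)=[\widehat h(q,u)]_i$.

The last price supervises the shape of the curve. Confounding changes the weights in the population version of (3), but $h$ has zero loss under any weights.

### 5.2 Main results: Identification, Sharpness, and Rates

All proofs appear in Appendix B. Our main theorem is the following.

**Theorem 1 (Identification from $r+1$ prices).** *Let $K\ge r+1$. Consider all processes (1) that have an $r$-parameter family and satisfy Assumptions 1 and 2.*

1. ***Identification.*** *Demand is fully identified.*
2. ***Consistency.*** *There is an estimator of the law of $(F,X,p,D)$ that converges weakly, in probability, under every such process whose conditional price density is bounded and for which $X$ and $\epsilon$ have finite second moments.*

**Remark 1 (Scope).** The target (2) conditions on all outcomes, so none need be masked. The distribution of $F$ is identified as well, and it does not depend on the historical pricing policy. Demand is identified even at prices that no task has posted, a conclusion that rests on analyticity.

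One further price allows weaker assumptions. Call families $f_1,\dots,f_K$ on a common $T$ *linked* if any two types that have the same curve in one family have the same curve in all of them. Identical families are linked.

**Theorem 2 (Identification from $r+2$ prices).** *Let $K\ge r+2$, and let Assumption 1 hold.*

1. ***Changing demand and price-dependent shocks.*** *Suppose $Y_k=f_k(p_k,\Theta)$ for linked $r$-parameter families. Suppose that, conditional on $p$, the variables $\epsilon_1,\dots,\epsilon_K,(\Theta,X)$ are independent and each shock has mean zero. Then demand is fully identified, with $F=(f_k(\cdot,\Theta))_{k\le K}$.*
2. ***Serially correlated shocks.*** *In model (1) with $m=1$, suppose $\epsilon=\sum_{l\le L}\eta_lv_l$. Here $L<\infty$ and $v_l\in\mathbb R^K$ are unknown, the $\eta_l$ have mean zero, and $\eta_1,\dots,\eta_L,(\Theta,X,p)$ are independent. Then $\mathbb E[F\mid X,p]$ and the law of $(F-F(0),X,p)$ are identified.*

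In part 1, each of a task's curves is observed at just one confounded price. The index $k$ can therefore also label different products that share a store's latent type. Part 2 includes finite moving averages and first-order autoregressions with independent innovations.

**Theorem 3 (Sharpness).** *Let $J=m=1$.*

1. *Let $K\le r$. Take any process with an $r$-parameter family that satisfies Assumptions 1 and 2 and in which $(p,Y)$ has a density. Let $Q$ be the polynomial of degree less than $K$ through the points $(p_k,Y_k)$. For every $t\in\mathbb R$, the curves*
$$
F^t(q)=Q(q)+t\prod_{k\le K}(q-p_k)
$$
*define a process in the same class with the same data and shocks. Thus (2) can take any real value at a price $q$ that the task has not posted.*
2. *Let $K=r+1$. In the class of Theorem 2(1), even the average demand $\mathbb EF(1)$ is not identified.*

When several quantities are observed at each price vector, far fewer prices can suffice.

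**Theorem 4 (Cross-price effects).** *Let $T$ be any compact metric space, let $f$ be continuous, and let the shocks be as in Theorem 2(1). Suppose that almost surely, for each $k$, the curve $F$ is the only member of the family through the points $(p_j,Y_j)_{j\ne k}$. Then demand is fully identified within each of the following classes:*

1. *the curves are analytic in price, and $p_K$ has a density given $(\Theta,p_{1:K-1})$;*
2. *$p_K$ has full support in $\mathcal P$ given $(\Theta,p_{1:K-1})$.*

*In particular, $K=2$ suffices when $\theta\mapsto f(q,\theta)$ is injective for every $q$.*

The last condition is the usual invertibility of demand in latent product qualities (Berry et al., 2013). By comparison, fitting a linear system within a single task takes $J+1$ price vectors. Part 2 shows that overlap can replace analyticity for these families.

Finally, let $w\in[-1,1]$ and $\bar q\in[0,1]$ be functions of $(X,p)$, and define
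$$
\tau(w,\bar q)=\mathbb E[w\,F(\bar q)],\qquad 
\widehat\tau(w,\bar q)=\frac1N\sum_{i=1}^N w_i\,\widehat F_i(\bar q_i).
$$
Taking $w=\bar q$ gives the revenue of the pricing rule $\bar q$.

**Theorem 5 (Minimax rate).** *Write $\ell_N=\log N/\log\log N$.*

1. *There are $c_0,c>0$, depending only on $(K,\mathcal U,\rho,\rho_0,B)$, with the following property. Let $n=\lfloor c_0\ell_N\rfloor$. For all large $N$, every regular process, and every fixed collection $\mathcal G$ of at most $e^{\sqrt N}$ pairs $(w,\bar q)$,*
$$
\mathbb E\max_{\mathcal G}|\widehat\tau-\tau|\le e^{-c\ell_N}.
$$
2. *For every $K\ge2$, there are $(\mathcal U,\rho,B)$ and $C$ such that, for all large $N$, every estimator of $\mathbb EF(1)$ has mean absolute error at least $e^{-C\ell_N}$ under some regular process. This holds even with a fixed, known family and known Gaussian shocks.*

The rate is faster than every power of $1/\log N$ and slower than every power of $1/N$. In the worst case, not knowing the family and the shock law affects only the constant in the exponent.

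## 6 Conclusion

Transfer across confounded tasks can identify a demand model that no single task identifies. The number of prices required is governed by the dimension of heterogeneity, however complicated the curves are.

The results have limitations. The dimension bound is an assumption, types are bounded, and shocks are additive and independent of the type given prices. Prices within the block may not react to that block's shocks, since such feedback obstructs identification even in linear models (Chamberlain, 2022). The general consistent estimator is not computationally practical. The rate covers only regular processes, and we report no experiments.

Natural next questions concern type-dependent shock laws, and whether $r+1$ prices suffice under serial dependence.

## Appendix A. Illustrative example

Let $r=1$ and $K=2$, with no shocks. Let the prices have a density on the region where $\delta=p_1-p_2\in[1/4,3/4]$. Given the prices, draw $Y_2$ uniformly from $[3,4]$. Independently draw $\beta\in\{1,2,3\}$ with probabilities $(a,1-2a,a)$, where $a=1/(2-2\cos2\pi\delta)$. Set
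$$
F(q)=Y_2-\beta(q-p_2).
$$
These curves form a one-parameter family with three components, and Assumption 1 holds.

At each fixed price pair, the data are equally well explained by the common slope $-2$ and a first-period shock $(2-\beta)\delta$. Moreover,
$$
\mathbb E[e^{2\pi iY_1}\mid p,Y_2]=e^{2\pi i(Y_2-2\delta)}(1-2a+2a\cos2\pi\delta)=0 .
$$
Hypothesis H2 of Gassiat et al. (2022) excludes exactly such an identity. Here it fails at the same frequency for every price pair. Theorem 1 nevertheless applies.

## Appendix B. Proofs of Main Results

**Conventions.** We drop the task index. A tilde denotes a second process in the same class with the same law of $(X,p,D)$. The subscript $-k$ omits period $k$. Since $Y$ is bounded,
$$
\Phi_p(z)=\mathbb E[e^{z^\top Y}\mid p]
$$
is entire and of exponential type. We use three standard facts.

- **(F1)** An analytic function on $\mathcal P$ that is not identically zero vanishes only on a null set.
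- **(F2)** A bounded semianalytic set is a finite union of connected semianalytic analytic submanifolds (Bierstone and Milman, 1988, Section 2).
- **(F3)** If a ratio of nonzero entire functions of exponential type on $\mathbb C$ has finitely many zeros and poles, it equals $e^{as}$ times a rational function. This follows from Hadamard's factorization theorem.

### B.1 Three lemmas

**Lemma 1.** *Let $f_1,\dots,f_{r+1}$ be $r$-parameter families on $T$, and let $g_1,\dots,g_{r+1}$ be analytic targets on $\mathcal P$. Say that $\theta$ fits at $j$ if $f_j(p_j,\theta)=g_j(p_j)$. For almost every $(p_1,\dots,p_{r+1})$, the following hold.*

1. *Every $\theta$ that fits at $1,\dots,r+1$ has $f_j(\cdot,\theta)=g_j$ for some $j$.*
2. *If the families are linked, the types that fit at $1,\dots,r$ generate only finitely many curves. Those that also fit at $r+1$ have $f_{r+1}(\cdot,\theta)=g_{r+1}$.*

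*Proof.* Put $Z_j=\{\theta:f_j(\cdot,\theta)=g_j\}$. We claim that, for almost all prices, the types fitting at $1,\dots,j$ are covered by $Z_1\cup\dots\cup Z_j$ and finitely many connected semianalytic manifolds of dimension at most $r-j$.

For $j=0$, this is (F2). Let $S$ be a manifold from stage $j-1$. If $S\subset Z_j$, it is covered. Otherwise choose $\theta^*\in S\setminus Z_j$. By (F1), for almost every $p_j$, the type $\theta^*$ does not fit at $j$. Since $S$ is connected, the types in $S$ that fit at $j$ then form a semianalytic set with empty interior in $S$. By (F2), this set is a finite union of connected manifolds of smaller dimension. This proves the claim.

Taking $j=r+1$ gives part 1. At $j=r$, the manifolds are points. If the families are linked, all types in a given $Z_j$ have the same curves, so finitely many curves remain. By (F1), almost every $p_{r+1}$ rejects each remaining curve that differs from $g_{r+1}$. This gives part 2.

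The exceptional events are Borel, jointly in the prices and in any Euclidean parameter on which the targets depend continuously. Indeed, fitting is a closed condition and inequality of curves is an open one. Hence the existence of $n$ fitting types with distinct curves, or of a fitting type that violates a stated equality of curves, defines a $\sigma$-compact set. Tonelli's theorem therefore justifies the successive choices of prices. ∎

By the same measurability, Lemma 1 applies to random targets whenever the prices have a density conditional on those targets.

**Lemma 2.** *Let both processes have bounded $Y$ and shocks as in Theorem 2(1). Fix $k$ and $u\in\mathbb R^m$, write $W=u^\top Y_k$, and set*
$$
G(s)=\mathbb E[e^{s\widetilde W}\mid p]\big/\mathbb E[e^{sW}\mid p].
$$

1. *For almost every $p$, if $G$ has a pole of order $d$ at $s_0$, then $\mathbb E[W^je^{s_0W}\mid p,Y_{-k}]=0$ for $0\le j<d$.*
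2. *If $Y_k$ is almost surely a function of $(p,Y_{-k})$ in both processes, then $Y_k$ and $\widetilde Y_k$ have the same law given $p$.*
3. *If $Y_k$ and $\widetilde Y_k$ have the same law given $p$ for every $k$, then the conditional shock laws agree, and so do the laws of $(X,p,Y)$.*

*Proof.* Let $\varphi_k$ be the characteristic function of $\epsilon_k$ given $p$. Equality of the data laws gives
$$
\Phi_p(it)\prod_k\varphi_k(t_k)=\widetilde\Phi_p(it)\prod_k\widetilde\varphi_k(t_k).
\tag{4}
$$
All factors are nonzero near the origin. There, $\widetilde\Phi_p/\Phi_p$ is the product of its restrictions to the $K$ blocks. This factorization extends to an identity of meromorphic functions. For real $z_{-k}$, it yields
$$
\widetilde\Phi_p(su,z_{-k})=G(s)\,\Phi_p(su,z_{-k})\,\frac{\widetilde\Phi_p(0,z_{-k})}{\Phi_p(0,z_{-k})}.
$$
The left side is entire in $s$, and the last factor is positive. At a pole of order $d$, we therefore have
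$$
\mathbb E[W^je^{s_0W}e^{z_{-k}^\top Y_{-k}}\mid p]=0\qquad(j<d)
$$
for every real $z_{-k}$. Uniqueness of Laplace transforms proves part 1.

Under the hypothesis of part 2, $\mathbb E[e^{s_0W}\mid p,Y_{-k}]=e^{s_0W}\ne0$. Thus $G$ has no poles, and by symmetry it has no zeros. By (F3), $G=e^{as}$. The shocks have mean zero, so $a=G'(0)=0$. Since $u$ is arbitrary, part 2 follows.

For part 3, the conditional characteristic function of $Y_k$ is analytic and hence nonzero on a dense set. Thus (4) gives $\varphi_k=\widetilde\varphi_k$. Dividing these factors out shows that $\mathbb E[e^{i\zeta^\top X+it^\top Y}\mid p]$ agrees between the processes for all $\zeta$ and small $t$. It is entire in $t$, so it agrees everywhere. ∎

**Lemma 3.** *Let $K\ge r+1$. Suppose two processes, each with linked $r$-parameter families and satisfying Assumption 1, have the same law of $(X,p,Y)$. Then they have the same law of $(F,X,p)$.*

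*Proof.* Couple the processes so that they share $(X,p,Y)$. Then $\widetilde\Theta$ fits the targets $f_j(\cdot,\Theta)$ at all $K$ prices, and these prices have a density given $\Theta$. Apply Lemma 1(2) to the tilde families, using any $r+1$ indices with $k$ last. It gives $\widetilde f_k(\cdot,\widetilde\Theta)=f_k(\cdot,\Theta)$ almost surely, for each $k$. ∎

### B.2 Proof of Theorem 1

By Lemmas 2(3) and 3, identification follows once $Y_k$ and $\widetilde Y_k$ have the same law given $p$. It suffices to prove this for the scalar data $u^\top D_k$, with $u$ in a countable dense set. These data also follow an $r$-parameter family, so we assume $m=1$.

By (4) and Assumption 2, the function in Lemma 2 satisfies $G(it)=\varphi(t)/\widetilde\varphi(t)$ near zero. It therefore depends on neither $k$ nor $p$, and for almost every $p$,
$$
\widetilde\Phi_p(z)=\Phi_p(z)\prod_{k=1}^KG(z_k).
\tag{5}
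$$

**Step 1: $G$ has finitely many poles and zeros.** Let $V=(p_{-1},Y_{-1})$. Almost every value of $V$ has three properties.

- Only finitely many curves $g_1,\dots,g_n$ of the family pass through the points $(p_k,Y_k)_{k\ge2}$. This is Lemma 1(2), since $K-1\ge r$.
- The conditional law of $p_1$ has a density, because $V$ is a function of $(\Theta,p_{-1})$.
- The countably many identities of Lemma 2(1), for $k=1$, hold for conditionally almost every $p_1$.

Fix one such value. Suppose $G$ has at least $n$ poles, counted with multiplicity. Select $n$ of them, and list the associated functions $y\mapsto y^je^{s_0y}$ as $\psi_1,\dots,\psi_n$. These form a basis of solutions of a linear differential equation of order $n$ with constant coefficients. Their Wronskian never vanishes.

Given $p_1=q$, the variable $Y_1$ takes values in $\{g_1(q),\dots,g_n(q)\}$. Hence, for $q$ in a set of positive Lebesgue measure, some probability vector $w(q)$ satisfies
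$$
\sum_{l=1}^n w_l(q)\,\psi_j(g_l(q))=0,\qquad j=1,\dots,n.
$$
The analytic function $\det[\psi_j(g_l(q))]_{j,l}$ vanishes on that set. By (F1), it vanishes on all of $\mathcal P$.

On the other hand, taking divided differences of the columns shows that, as distinct points $y_1,\dots,y_n$ tend to a common value $y$,
$$
\frac{\det[\psi_j(y_l)]}{\prod_{l<l'}(y_{l'}-y_l)}\longrightarrow
\det\left[\frac{\psi_j^{(l-1)}(y)}{(l-1)!}\right]\ne0 .
\tag{6}
$$
The curves $g_l$ are distinct, so their values are pairwise distinct for almost every $q$. Let $q\to p_2$ through such points. Every $g_l(q)$ tends to $Y_2$, and (6) contradicts the vanishing of the determinant.

Thus $G$ has finitely many poles. Exchanging the processes shows that it has finitely many zeros.

**Step 2: $G=1$.** By (F3), $G(s)=e^{as}R(s)$ with $R$ rational. The number $a$ is real, since $G'/G$ is real on the real axis and tends to $a$ there. Exchanging the processes if necessary, assume that $R$ has a finite limit $c_\infty$ at infinity. Partial fractions give
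$$
R(s)=c_\infty+\int_0^\infty e^{sy}\gamma(y)\,dy\qquad(\operatorname{Re}s\le-\lambda),
$$
where $\gamma$ is an exponential polynomial and $\lambda$ is large enough for absolute convergence.

Let $\mu_p$ be the law of $Y$ given $p$, and let $\widetilde\mu_p$ be the law of $\widetilde Y-a\mathbf 1$ given $p$. Apply uniqueness of Fourier transforms to (5), after weighting the measures by $e^{-\lambda\sum_k y_k}$. This gives
$$
\widetilde\mu_p=\big(c_\infty\delta_0+\gamma(y)\mathbf 1_{\{y>0\}}dy\big)^{\otimes K}*\mu_p
=c_\infty^K\mu_p+\nu_p .
\tag{7}
$$
The remainder $\nu_p$ is a sum over nonempty $S\subset\{1,\dots,K\}$. Its term indexed by $S$ is absolutely continuous with respect to the conditional law of $Y+\xi^S$. Here $\xi^S$ is independent of everything else, with independent standard normal coordinates on $S$ and zeros elsewhere.

Pool $f$ and $\widetilde f-a$ into one $r$-parameter family. Let $H_p\subset\mathbb R^K$ be the compact set of value vectors of its curves at $p$. This set carries both $\mu_p$ and $\widetilde\mu_p$. We claim that
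$$
\mathbb P(Y+\xi^S\in H_p)=0.
\tag{8}
$$
Choose $k\in S$ and apply Lemma 1(2) to the targets $F+\xi^S_j$, $j\ne k$. Almost surely, only finitely many curves of the pooled family match all coordinates other than $k$. Conditional on $(\Theta,p,\xi^S_{-k})$, the event in (8) therefore requires the normal variable $\xi^S_k$ to lie in a finite set. This proves (8).

For almost every $p$, the measure $\nu_p$ is carried by $H_p$ because of (7), while $|\nu_p|(H_p)=0$ because of (8). Hence $\nu_p=0$. Both remaining measures have mass one, so $\widetilde\mu_p=\mu_p$. Finally, $\mathbb E\widetilde Y_1=\mathbb ED_1=\mathbb EY_1$ forces $a=0$. This proves identification.

**Step 3: Consistency.** Let $\mathcal C_n$ consist of the processes satisfying the following conditions:

- $T$ is a union of $n$ fixed disjoint unit cubes;
- $|\partial^\alpha f|\le n^{|\alpha|+1}\alpha!$ on $\mathcal P\times T$ for every multi-index $\alpha$;
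- $\operatorname{Law}(\Theta,p)\le n\operatorname{Law}(\Theta)\otimes\mathrm{Leb}$;
- $\mathbb E|X|^2\le n$ and $\mathbb E|\epsilon_1|^2\le n$.

After reparametrization, every process in part 2 belongs to some $\mathcal C_{n_0}$. By the Arzelà–Ascoli and Prokhorov theorems, $\mathcal C_n$ is compact under uniform convergence of $f$ and weak convergence of the laws. The second-moment bound preserves the zero mean in the limit. The law of $(F,X,p,D)$ is continuous on $\mathcal C_n$.

Measure the distance between data laws by the $L^2$ distance between their characteristic functions under a standard Gaussian weight. The empirical law has mean squared distance at most $1/N$ from the truth. Choose the least $n$ for which a member of $\mathcal C_n$ has distance less than $N^{-1/4}$ from the empirical law. Select the first such member from a fixed countable dense subset, with an arbitrary default if no such $n$ exists.

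With probability tending to one, the selected process lies in the compact set $\mathcal C_1\cup\dots\cup\mathcal C_{n_0}$, and its data law is within $2N^{-1/4}$ of the truth. Every limit point of such processes has the true data law. By part 1, it also has the true law of $(F,X,p,D)$. ∎

### B.3 Proof of Theorem 2

**Part 1.** Fix $k$. There are at least $r+1$ other indices. By Lemma 1(1), almost surely every type that fits the true curves at those indices shares one curve with $\Theta$. Since the families are linked, it shares all of them. Hence $Y_k$ is a function of $(p,Y_{-k})$. The same holds for the second process, and Lemmas 2 and 3 finish the proof.

**Part 2.** Now let $G=\widetilde\Phi_p/\Phi_p$, a meromorphic function on $\mathbb C^K$. Near zero, $G(it)$ is the ratio of the joint shock characteristic functions. Thus $G$ does not depend on $p$, and
$$
\log G(it)=\sum_{v\in\mathcal V}\psi_v(v^\top t)
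$$
near zero, for a finite nonempty set $\mathcal V$ of real unit vectors and continuous functions $\psi_v$.

*Step 1: The zeros and poles lie on hyperplanes.* For each $v\in\mathcal V$, choose a real vector $w_v\perp v$. The operator $\prod_v\partial_{w_v}$ annihilates the displayed sum in the sense of distributions. Hence the meromorphic function $\prod_v\partial_{w_v}\log G$ vanishes identically.

Near a generic point of an irreducible component of the zero or polar set, $G$ equals $\chi^d$ times a nonvanishing holomorphic function, where $d\ne0$ and $\nabla\chi\ne0$. The most singular term of $\prod_v\partial_{w_v}\log G$ is a nonzero multiple of $\chi^{-|\mathcal V|}\prod_v w_v^\top\nabla\chi$. So $\prod_v w_v^\top\nabla\chi=0$ on $\{\chi=0\}$, for every choice of the $w_v$.

It follows that $\nabla\chi$ is parallel to some $v\in\mathcal V$ at each such point. Since $\mathcal V$ is finite, a single $v$ works on an open piece of the component. The component is therefore a hyperplane $\{v^\top z=s_0\}$.

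*Step 2: Each such $v$ is parallel to $\mathbf 1$.* Suppose not. Apply Lemma 1(1) to the $(r+1)$-parameter families $f(q,\theta)+tv_j$, with $t$ in a sufficiently large interval and every target equal to $F$. Almost surely, any $(\theta,t)$ fitting at all $K$ prices has $f(\cdot,\theta)+tv_j=F$ for some $j$. Then $t(v_l-v_j)=0$ for all $l$, so $t=0$.

Thus $p$ and the projection $Y^\perp$ of $Y$ onto $v^\perp$ determine $Y$. If the hyperplane were polar, $\Phi_p$ would vanish on it. This would give $\mathbb E[e^{s_0v^\top Y}\mid p,Y^\perp]=0$, which is impossible. The same argument for the second process excludes a hyperplane of zeros.

*Step 3: Conclusion.* Put $G_0(s)=G(s,0,\dots,0)=\mathbb Ee^{s\widetilde Y_1}/\mathbb Ee^{sY_1}$. By Step 2, $G(z)/G_0(\mathbf 1^\top z)$ has no zeros or poles. By (F3), its logarithm is linear on each complex line through zero. Its gradient at zero vanishes because the shocks have mean zero. Hence $G(z)=G_0(\mathbf 1^\top z)$.

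Let $C$ and $\widetilde C$ be independent of both processes, with the laws of $Y_1$ and $\widetilde Y_1$. Including the factor $e^{i\zeta^\top X}$ in the transforms, as in Lemma 2(3), we find that $(X,p,Y+\widetilde C\mathbf 1)$ and $(\widetilde X,\widetilde p,\widetilde Y+C\mathbf 1)$ have the same law. The curves $F+\widetilde C$ and $\widetilde F+C$ belong to $(r+1)$-parameter families. Lemma 3 gives
$$
(F+\widetilde C,X,p)\overset d=(\widetilde F+C,\widetilde X,\widetilde p).
$$
The added constants cancel in differences of demand across prices, and they have equal means. Both claims follow. ∎

### B.4 Proof of Theorem 3

**Part 1.** The curve $F^t$ agrees with $F$ at every observed price. It equals $tq^K$ plus a polynomial of degree less than $K$. The coefficients of that polynomial are bounded, because the divided differences of $F$ are bounded in terms of its derivatives. Take these $K\le r$ coefficients as the new type.

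Given distinct prices, the new type is an invertible affine function of $Y$. It therefore has a joint density with $p$, so Assumption 1 holds. Assumption 2 is unchanged.

**Part 2.** Draw the prices independently and uniformly from disjoint closed subintervals of $(0,1)$. Independently draw $Y_{1:r}$ uniformly from $[0,1]^r$. Let $Q$ be the polynomial of degree less than $r$ through $(p_k,Y_k)_{k\le r}$. Put
$$
\omega(q)=\prod_{k\le r}(q-p_k),\qquad \sigma=\sum_{k\le r}p_k,\qquad \ell=\sigma+p_{r+1}.
$$
Given $p$, and independently of $Q$, set $\Delta(q)=\omega(q)$ with probability $\ell/(1+\ell)$. Otherwise set $\Delta(q)=-(q+\sigma)\omega(q)$. Then
$$
\mathbb E[\Delta(q)\mid p]=\frac{\omega(q)(p_{r+1}-q)}{1+\ell}.
\tag{9}
$$

The first process has $F=Q+\Delta$ and no shocks. Its curves equal $q^r$ or $-q^{r+1}$, plus a polynomial of degree less than $r$ with bounded coefficients. They form an $r$-parameter family.

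The second process has $\widetilde F=Q$ and one nonzero shock, $\widetilde\epsilon_{r+1}=\Delta(p_{r+1})$. This shock has conditional mean zero by (9).

Both processes satisfy Assumption 1, as in part 1, and they generate identical data. Their average demands at $q=1$ differ, since (9) is strictly negative there. ∎

### B.5 Proof of Theorem 4

By hypothesis, $F$ is almost surely a function of $(p_{-k},Y_{-k})$ for every $k$. Lemma 2 therefore identifies the conditional shock laws and the law of $(X,p,Y)$.

Couple two processes so that they share $(X,p,Y)$. Both $F$ and $\widetilde F$ are functions of $V=(p_{-K},Y_{-K})$, and they agree at $p_K$. Since $V$ is a function of $(\Theta,p_{-K})$, the law of $p_K$ given $V$ has a density in class 1 and full support in class 2. Thus $F=\widetilde F$, by (F1) in the first case and by continuity in the second. ∎

### B.6 Proof of Theorem 5

The constants $c,C>0$ may change from line to line, and $n$ is large.

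**Step 1: Uniform estimation of noiseless moments.** We have $|Y_k|\le B$, and hence $\mathbb E|D_k|^l\le(4Bl)^l$. By the moment–cumulant formulas, $b_l$ is a sum of at most $l^{2l}$ products of moments of total order $l$, with coefficients bounded by $l!$. For $l\le2n$, the clipped estimates therefore satisfy
$$
|b_l|+|\widehat b_l|\le n^{Cn},\qquad \mathbb E|\widehat b_l-b_l|^2\le n^{Cn}/N.
$$
Let $\mathcal W$ be a collection of at most $e^{\sqrt N}$ functions of $(X,p)$ bounded by one. For exponents $\alpha_k\le2n$, we claim that
$$
\mathbb E\max_{w\in\mathcal W}\Big|\frac1N\sum_iw_i[y^\alpha]_i-\mathbb E[wY^\alpha]\Big|\le n^{Cn}N^{-1/4}.
\tag{10}
$$
Replacing $\widehat A_j$ by $A_j$ costs at most $n^{Cn}N^{-1/2}$, by Cauchy–Schwarz. The resulting summands have mean $\mathbb E[wY^\alpha]$, and $\mathbb E\prod_kA_{\alpha_k}(D_k)^2\le n^{Cn}$. Symmetrization and the maximal inequality for finitely many Rademacher sums then give (10).

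Choose $c_0$ small enough that every factor $n^{Cn}$ in this proof is at most $N^{1/8}$.

**Step 2: Error at the observed price.** A member of $\mathcal H_n$ is bounded on a fixed box. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^n$. Sum (10) over monomials. The objective (3) then approximates
$$
\mathcal L(g)=\mathbb E\big[(h(p_K,U)-g(p_K,U))^2\big]
$$
uniformly on $\mathcal H_n$, with expected error at most $N^{-1/8}$.

The degree-$n$ Chebyshev truncation of $h$ has error at most $Ce^{-cn}$ on $E_{\rho_0}$, and so belongs to $\mathcal H_n$. Comparing $\widehat h$ with this truncation gives
$$
\mathbb E\mathcal L(\widehat h)\le Ce^{-cn}+2N^{-1/8}\le Ce^{-cn}.
\tag{11}
$$

**Step 3: Error at every price.** Let $\Omega$ be the $\rho_0$-ellipse around $[0,1]$. Suppose $\psi$ is holomorphic on $\Omega$ with $|\psi|\le3B$. Let $P$ have a density at most $B$ on $[0,1]$, and put $\delta^2=2\,\mathbb E|\psi(P)|^2$. We claim that
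$$
\sup_{[0,1]}|\psi|\le C\delta^{\beta}
\tag{12}
$$
for some $\beta\in(0,1]$ depending only on $(B,\rho_0)$. We may assume $0<\delta<3B$.

By Markov's inequality, $S=\{q\in[0,1]:|\psi(q)|\le\delta\}$ has Lebesgue measure at least $1/(2B)$. Let $v(z)=\int_S\Gamma(z,x)\,dx$, where $\Gamma$ is the Green function of $\Omega$. This function is continuous, harmonic off $S$, and zero on $\partial\Omega$. It satisfies $v\le C_1$ everywhere and $v\ge c_1>0$ on $[0,1]$, with constants independent of $S$.

The function
$$
\log\frac{|\psi|}{3B}+\frac{v}{C_1}\log\frac{3B}{\delta}
$$
is subharmonic off $S$, and it is at most zero on $S$ and at $\partial\Omega$. The maximum principle gives (12) with $\beta=c_1/C_1$.

Apply (12) to $\widehat h(\cdot,U)-h(\cdot,U)$, conditional on the training data and on $U$ for a new task. Jensen's inequality and (11) yield
$$
\mathbb E\sup_q|\widehat h(q,U)-F(q)|\le Ce^{-cn}.
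$$
Finally, apply (10) with weights $w\,\bar q^{\,j}$ times monomials in $p$, and sum over the monomials of $\widehat h$. This shows that $\widehat\tau(w,\bar q)$ approximates the population mean of $w\,\widehat h(\bar q,U)$, uniformly over $\mathcal G$, with expected error at most $N^{-1/8}$. Part 1 follows.

**Step 4: The lower bound.** Take $f(q,\theta)=1/(q+\theta)$ with $\theta\in[2,3]$. Let the shocks be standard normal, and let $p$ be uniform on $[0,1/2]^K$. For an integer $n$, put
$$
M=Kn+1,\qquad \theta_j=2+j/M\quad(0\le j\le M),\qquad \omega(\theta)=\prod_k(p_k+\theta)^n.
$$
Define two processes by
$$
\mathbb P_\pm(\Theta=\theta_j\mid p)=\frac{1\pm\sigma_j}{M+1},\qquad
\sigma_j=2^{-M}4^{-Kn}(-1)^j\binom Mj\omega(\theta_j).
$$
We have $|\sigma_j|\le1/2$. An $M$th finite difference annihilates polynomials of degree less than $M$. Hence $\sum_j\sigma_j=0$, and the two processes have the same conditional moments $\mathbb E[Y^\alpha\mid p]$ whenever all $\alpha_k\le n$.

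Both processes are regular with $\mathcal U=[0,1/2]^{K-1}\times[1/4,1/2]^{K-1}$, $B=6$, and $\rho$ close to one. Indeed, $h(q,u)=y_1/(1+(q-p_1)y_1)$, and the conditional density of $p_K$ is at most 6.

Dividing $\omega(\theta)$ by $1+\theta$ leaves the remainder $\omega(-1)$, so
$$
\sum_{j=0}^M(-1)^j\binom Mj\frac{\omega(\theta_j)}{1+\theta_j}
=\omega(-1)\,\frac{M!\,M^{-M}}{\prod_{j=0}^M(3+j/M)}.
$$
The sign of $\omega(-1)$ does not depend on $p$, and $|\omega(-1)|\ge2^{-Kn}$. Since $M!\,M^{-M}\ge e^{-M}$, the two values of $\mathbb EF(1)$ differ by at least $e^{-Cn}$.

Given $p$, expand the density of $(D,D^*)$ relative to the standard Gaussian in Hermite polynomials. The terms of degree at most $n$ agree between the processes. Since $|Y_k|\le1$, the squared $L^2$ distance is at most
$$
\sum_{|\alpha|>n}\frac4{\alpha!}=4\sum_{j>n}\frac{(K+1)^j}{j!}\le(C/n)^n.
$$
The laws of $N$ tasks are therefore within total variation distance $N(C/n)^{n/2}$. This tends to zero for $n=\lceil3\ell_N\rceil$. Le Cam's two-point bound now gives a mean absolute error of at least $e^{-C\ell_N}$. ∎
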